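# Limits of FAST: removing one variable while keeping a fraction of the gain takes almost the full scenario sample in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè, Garatti and Campi uses a few scenarios to select a line through a robustly feasible point, and then detunes the design along that line. Its sample size is additive in the dimension $d$ and in the inverse violation level $1/\epsilon$, but its solution may be poor. We show that detuning over a set of higher dimension does not repair this in the worst case over convex programs. Let the first stage select any hyperplane, or any algebraic hypersurface of degree bounded in advance. Require only that it contain an $\epsilon$-feasible point achieving a fixed positive fraction of the best robust improvement. Then the first stage alone needs as many scenarios as the classical approach prescribes for $d-1$ variables, while the number prescribed for $d$ variables suffices. For subspaces through the robustly feasible point, at small violation levels and high confidence, a bound close to $d/\epsilon$ persists for polynomially conditioned linear programs with four inequalities per scenario.

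*Keywords:* scenario approach, convex optimization, sample complexity, minimax lower bound, dimension reduction.

## 1. INTRODUCTION

Consider the minimization of $c^Tx$ over $x\in\mathbb R^d$ under a convex constraint $x\in\mathcal X_\delta$, where $\delta$ is random and is known only through independent samples, called scenarios. The scenario approach of Calafiore and Campi (2006) solves

$$\mathrm{SP}_N:\quad \min_x\ c^Tx\qquad\text{subject to: } x\in\bigcap_{i=1}^N\mathcal X_{\delta^{(i)}}. \tag{1}$$

In high dimension it takes about $d/\epsilon$ scenarios to guarantee that the solution violates a new constraint with probability at most $\epsilon$, see Campi and Garatti (2008).

FAST, introduced by Carè et al. (2011) and developed in Carè et al. (2014), avoids this product when a point $\bar x$ satisfying all constraints is known. A first stage solves (1) with $N_1$ scenarios, typically $N_1=20d$. A second stage, called *detuning*, moves the solution towards $\bar x$ until $N_2$ new scenarios are satisfied. Since this is a one-dimensional problem, $N_2$ is of order $1/\epsilon$.

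The outcome comes with no a priori bound on its cost, because the selected line may contain no good design. A natural remedy is to detune over a larger set. One may hope that eliminating $j$ variables costs about $j/\epsilon$ scenarios, so that a hyperplane at least is cheap. One may also hope that the cost drops if a small fraction of the achievable improvement over $\bar x$ is enough.

We prove that both hopes fail for general convex programs. Eliminating the first variable already requires the classical sample size for $d-1$ variables. This holds for every prescribed positive fraction, and even if the second stage knows the distribution of $\delta$.

Earlier exactness results concern particular rules or classes of rules. The bound of Campi and Garatti (2008) is attained by the solution of (1), Carè et al. (2014) study the violation of FAST itself, and Calafiore (2026) determines worst-case risks over rules of LP type. Lower bounds of order $d/\epsilon$ for arbitrary rules go back to Ehrenfeucht et al. (1989) in classification. For scenario programs arising in inverse optimization, Fatemi et al. (2026) prove a minimax bound of this order, as well as tightness for a class of consistent estimators. All these results concern a complete decision. Our bound concerns the much weaker task of producing one equation that a good decision satisfies, and it is sharp to within one variable.

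Other methods with a low-dimensional calibration stage are given by Lam and Qian (2019), Hong et al. (2021) and Mammarella et al. (2021). Smaller sample sizes under margin or tail assumptions are obtained by Lauer (2023) and Choi et al. (2026). Our main theorem concerns the setting of FAST, where no such assumption is made.

### 1.1 Idea behind the lower bound

As in Ehrenfeucht et al. (1989), only a fraction slightly above $\epsilon$ of our scenarios is informative. For a sharp bound, a wrong design must then violate almost every informative constraint. This suggests using thin constraints. However, a single thin slab already reveals a good hyperplane.

We therefore use polytopes that are thin at many different distances from $\bar x$, in a different direction at each distance. The good designs lie at one hidden distance. Any $d-2$ informative scenarios are compatible with every distance, because $d-2$ linear equations in as many unknowns absorb any right-hand side. This masking principle is familiar from the secret sharing scheme of Blakley (1979). The data thus leave one candidate for each distance, and the scales are arranged so that a polynomial of bounded degree can vanish near only a few candidates.

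### 1.2 Organization of the paper

Section 2 fixes the setting. The results are stated and discussed in Section 3 and proved in Section 4. Section 5 evaluates the bound for the parameters used by Carè et al. (2011).

## 2. BACKGROUND MATERIAL ON THE SCENARIO APPROACH

A *problem* consists of a vector $c\neq0$, a point $\bar x$, a probability $\mathbb P$ on a set $\Delta$, and sets $\mathcal X_\delta\subset\mathbb R^d$, $\delta\in\Delta$. Throughout, $d\ge3$ and $\epsilon,\beta\in(0,1)$. All constraints and decision rules are assumed measurable.

**Assumption 1.** The sets $\mathcal X_\delta$ are closed and convex, lie in a common bounded set, and contain a common neighborhood of $\bar x$. $\ast$

Thus our lower bounds hold even when $\bar x$ is strictly feasible. We say that a problem has *aspect ratio* at most $R/r$ if every $\mathcal X_\delta$ lies between the cubes of half-sides $r$ and $R$ centered at $\bar x$.

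The violation and the gain of a point, and the best robust gain, are

$$V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\},\qquad g(x)=c^T\bar x-c^Tx,\qquad G=\max\Big\{g(x):x\in\bigcap_{\delta\in\Delta}\mathcal X_\delta\Big\}>0 .$$

**Definition 2.** (acceptable point). Given $\theta\in(0,1]$, a point $x$ is *acceptable* if $V(x)\le\epsilon$ and $g(x)\ge\theta G$. $\ast$

The robust gain is a lenient benchmark. Comparing with the chance-constrained optimum instead would only reduce the set of acceptable points.

Let $x_N^*$ solve (1), with ties broken by minimum Euclidean norm. Campi and Garatti (2008) prove that

$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_\epsilon^{N,d}:=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{2}$$

Since $g(x_N^*)\ge G$, this also bounds the probability that $x_N^*$ is not acceptable. The classical sample size for $k$ variables is

$$N(k)=\min\{N:B_\epsilon^{N,k}\le\beta\}.$$

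For fixed $\beta$, Chebyshev's inequality gives $N(k)=(1+o(1))k/\epsilon$ as $k\to\infty$.

## 3. LIMITS OF DETUNING

### 3.1 Main results

**Definition 3.** (first stage). A *first stage of degree $D$* is a possibly randomized rule with the following input and output.

- INPUT: $c$, $\bar x$, and full descriptions of $N_1$ independently sampled constraints. The rule has no other access to $\mathbb P$ or $\Delta$.
- OUTPUT: a *search set* contained in $\{x:P(x)=0\}$, where $P$ is a nonzero real polynomial of degree at most $D$ chosen by the rule.

The first stage *fails* if the search set contains no acceptable point. $\ast$

Degree 1 covers the segment used by FAST, every proper affine subspace, and every convex set with empty interior. Degree $D$ covers unions of $D$ such sets, as well as curved sets. After a failure, no detuning within the search set can produce an acceptable point, however many further scenarios it uses.

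**Theorem 4.** Fix $\theta\in(0,1]$ and an integer $D\ge1$. Let the suprema below range over all problems in dimension $d$ satisfying Assumption 1.

(a) For every $N_1$,

$$B_\epsilon^{N_1,d-1}\ \le\ \inf_{\text{first stages of degree }D}\ \sup\ \Pr\{\text{failure}\}\ \le\ B_\epsilon^{N_1,d}. \tag{3}$$

Hence the least $N_1$ that guarantees failure probability at most $\beta$ lies between $N(d-1)$ and $N(d)$.

(b) Suppose that a first stage of degree $D$ chooses $N_1$ by a stopping rule and fails with probability at most $\beta$ on every problem. Then

$$\sup\ \mathbb E[N_1]\ge(1-\beta)\frac{d-1}{\epsilon}.$$

Both lower bounds remain true when all sets $\mathcal X_\delta$ are required to be polytopes. $\ast$

The polytopes in the proof have many facets and very large aspect ratios. For subspaces through $\bar x$, neither feature is needed to approach the leading term $d/\epsilon$ at high confidence.

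**Theorem 5.** Let $\theta\in(0,1]$ and $\epsilon\le1/4$. Let $L\ge4$ be an integer with $\beta<1/(4L)$, and put $M=16L^2d^3/\theta$. Consider a first stage that uses $N_1$ scenarios and returns a proper affine subspace containing $\bar x$.

(a) Suppose it fails with probability at most $\beta$ on all problems of aspect ratio at most $2dM^{2L}$ in which each $\mathcal X_\delta$ is a fixed cube cut by at most four linear inequalities. Then

$$N_1>\Big(1-\frac1L\Big)^2\,\frac{d-1}{\epsilon}.$$

(b) Suppose it fails with probability at most $\beta$ on all problems of aspect ratio at most $2dM^2$ in which each $\mathcal X_\delta$ is a fixed cube cut by at most one linear inequality. Then

$$N_1>\Big(1-\frac1L\Big)^2\,\frac{d-1}{2\epsilon}.\qquad\ast$$

The last result shows that some bound on the complexity of the search set is necessary in Theorem 4.

**Proposition 6.** For $N_1\ge1$, with probability at least $1-(1-\epsilon)^{N_1}$, the boundary of one of the sampled sets contains a point that is acceptable with $\theta=1$. $\ast$

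### 3.2 Discussion

*Additive sample sizes*

A point lies on a hyperplane, so every algorithm that returns a design is a first stage of degree 1. Whatever its architecture, an algorithm with $N$ scenarios therefore has worst-case probability at least $B_\epsilon^{N,d-1}$ of returning an unacceptable design. For $N=\lceil Kd+\frac1\epsilon\ln\frac1\beta\rceil$, with $K,\epsilon,\beta$ fixed and $K\epsilon<1$, this tends to one as $d\to\infty$. No other use of the same scenarios can remove the possible suboptimality of FAST.

*Estimating the optimal value*

FAST bounds its suboptimality in hindsight by using the value of $\mathrm{SP}_{N_1}$. Theorem 4 limits the accuracy of any such estimate.

Let $G_\epsilon=\max\{g(x):V(x)\le\epsilon\}\ge G$. Suppose an estimator satisfies $G/A\le\hat g\le AG_\epsilon$ with confidence $1-\beta$ on every problem, for a fixed $A\ge1$. By convexity, $V\le\epsilon$ on the segment from $\bar x$ to a point attaining $G_\epsilon$. The hyperplane $g(x)=\hat g/A$ meets this segment at a point that is acceptable with $\theta=A^{-2}$. So the estimator needs at least $N(d-1)$ scenarios, however large $A$ is.

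For related lower bounds on testing feasibility, see Epstein and Silwal (2020) and Blais et al. (2021).

*The min-max form*

Theorem 4 also applies to minimizing $h$ subject to $\ell(w,\delta)\le h$, with $\ell$ positive and convex in $w\in\mathbb R^{d-1}$, when $h$ may exceed the robust value by a factor $1/\theta$.

Indeed, our hard problems have $\bar x=0$ and gain equal to the first coordinate. Put $\ell(w,\delta)=\min\{h>0:(1,w)/h\in\mathcal X_\delta\}$, which is the gauge of $\mathcal X_\delta$ at $(1,w)$. The map $(w,h)\mapsto(1,w)/h$ preserves violation and turns cost $h$ into gain $1/h$. After clearing denominators, it turns a nontrivial equation of degree at most $D$ into another one.

*Scope of the bounds*

The degree $D$ may depend on $d,N_1,\epsilon,\beta,\theta$, but it must be fixed before the problem. For polytopes with at most $f$ facets, Proposition 6 gives a first stage of degree $fN_1$ with only $N_1=\lceil\frac1\epsilon\ln\frac1\beta\rceil$ scenarios. The number of facets in our hard problems must therefore grow with $D$.

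All the bounds are worst-case statements and are compatible with good behavior of FAST on particular problems. We do not close the gap of one variable in (3), or decide whether the factor 2 in Theorem 5(b) is necessary.

## 4. PROOFS

In both constructions $\bar x=0$ and $c=(-1,0,\dots,0)$. The gain is thus the first coordinate, denoted by $x_0$. Unless marked otherwise, vector norms are maximum norms.

We repeatedly use the following fact. If $\xi$ is uniform on an interval of length $l$, $Y$ is independent of $\xi$, and $a\ne0$, then

$$\Pr\{|a\xi+Y|\le b\}\le\frac{2b}{l|a|}. \tag{4}$$

### 4.1 Proof of Theorem 4

The upper bound in (3) follows from (2) by returning the segment from $\bar x$ to $x^*_{N_1}$. We turn to the lower bounds.

Put $n=d-2$ and write $x=(x_0,x_1,\zeta)$ with $\zeta\in\mathbb R^n$. Fix $\mu\in(\epsilon,1)$ and an integer $L\ge1$, and let $M$ be a large integer. For every pair

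$$(\tau,z)\in\{1,\dots,L\}\times[0,1]^n$$

we define a problem as follows.

With probability $1-\mu$, the constraint is just the cube $\|x\|\le M^{(D+1)L}$. With probability $\mu$, the scenario is *informative*. In that case, draw $u\in[0,1]^n$ and $\lambda_1,\dots,\lambda_{L+1}\in[0,1]$ uniformly and independently, and set

$$y=u^Tz+\lambda_\tau M^{-D\tau}.$$

The scenario is $\delta=(u,\lambda,y)$, and $\mathcal X_\delta$ consists of the points of the cube satisfying

$$|u^T\zeta+\lambda_tx_1-yx_0|\le M^{-Dt-1}x_0+M^{t-1},\qquad t=1,\dots,L+1. \tag{5}$$

The coefficients are bounded and the right-hand sides are at least 1 at the origin. Hence Assumption 1 holds.

The first lemma locates the acceptable points. Put $\gamma=1-\epsilon/\mu$ and $C=8/(\gamma\theta)$.

**Lemma 7.** If $M\ge8/\gamma$, every acceptable point satisfies

$$x_0=sM^{(D+1)\tau},\qquad (x_1,\ \zeta-x_0z)=sM^\tau\big((1,0)+e\big)$$

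for some $s\in[\theta,C]$ and some $e\in\mathbb R^{n+1}$ with $\|e\|\le C/M$. $\ast$

**Proof.** Use the coordinates

$$s=x_0M^{-(D+1)\tau},\qquad X=x_1M^{-\tau},\qquad Z=(\zeta-x_0z)M^{-\tau}.$$

After division by $M^\tau$, (5) reads

$$|u^TZ+\lambda_tX-\lambda_\tau s|\le sM^{D(\tau-t)-1}+M^{t-\tau-1}. \tag{6}$$

The point $(s,X,Z)=(1,1,0)$ lies in the cube. At this point the left side of (6) is zero for $t=\tau$ and at most 1 otherwise, while the right side is at least 1 for $t\ne\tau$. The point is therefore robustly feasible. It follows that $G\ge M^{(D+1)\tau}$, so every acceptable point has $s\ge\theta$.

An acceptable point satisfies an informative constraint with probability at least $\gamma$. Taking $t=\tau$ and $t=\tau+1$ in (6), each of the inequalities

$$|u^TZ+\lambda_\tau(X-s)|\le\frac{s+1}M,\qquad |u^TZ+\lambda_{\tau+1}X-\lambda_\tau s|\le\frac sM+1$$

holds with probability at least $\gamma$. Apply (4) to the coordinates of $u$ and to $\lambda_\tau$ in the first inequality, and to $\lambda_{\tau+1}$ in the second. This gives

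$$\max\{\|Z\|,|X-s|\}\le\frac{2(s+1)}{\gamma M},\qquad |X|\le\frac2\gamma\Big(\frac sM+1\Big).$$

Consequently $s\le|X-s|+|X|\le s/2+4/\gamma$, whence $s\le8/\gamma\le C$. Finally, $e=(X-s,Z)/s$ satisfies $\|e\|\le2(1+1/\theta)/(\gamma M)\le C/M$. □

The second lemma shows that one polynomial can serve only a few values of $\tau$. Define

$$K=\binom{n+D}{D},\qquad W=\binom{D+2}{2},\qquad H=W(K+W).$$

These numbers do not depend on $L$ or $M$. Call $q_1,\dots,q_L\in\mathbb R^n$ *generic* if no nonzero polynomial of degree at most $D$ vanishes at $q_t$ for $K$ different indices $t$.

Independent vectors with densities are almost surely generic. Indeed, the determinant of the $K$ monomials of degree at most $D$, evaluated at $K$ points, is a nonzero polynomial in those points.

**Lemma 8.** Let $q_1,\dots,q_L$ be generic, and put

$$S_t=\Big\{\Big(sM^{(D+1)t},\ sM^t\big((1,q_t)+e\big)\Big):\ \theta\le s\le C,\ \|e\|\le C/M\Big\}\subset\mathbb R^d .$$

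There is $M_0$, depending on the $q_t$ but not on the polynomial, such that for $M\ge M_0$ every nonzero polynomial of degree at most $D$ has a zero in at most $H$ of the sets $S_1,\dots,S_L$. $\ast$

**Proof.** Write the polynomial as

$$P(x_0,\xi)=\sum_{a+b\le D}x_0^aQ_{ab}(\xi),$$

where $Q_{ab}$ is homogeneous of degree $b$ in $\xi\in\mathbb R^{n+1}$. There are at most $W$ nonzero terms, and we keep only these. Let $\|Q\|_1$ be the sum of the absolute values of the coefficients of $Q$, and put

$$\hat Q_{ab}=Q_{ab}/\|Q_{ab}\|_1,\qquad w_{ab}(t)=\|Q_{ab}\|_1\,M^{((D+1)a+b)t}.$$

At a point of $S_t$, the value of $P$ is

$$\sum_{a,b}w_{ab}(t)\,s^{a+b}\,\hat Q_{ab}\big((1,q_t)+e\big). \tag{7}$$

The integers $(D+1)a+b$ are distinct because $0\le b\le D$. The ratio of any two weights is thus a geometric sequence in $t$, with ratio at least $M$ or at most $1/M$. It belongs to $(M^{-1/2},M^{1/2})$ for at most one $t$. Discard all such indices, of which there are at most $W^2$.

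For each remaining $t$, one weight $w_{ab}(t)$ is at least $\sqrt M$ times every other. Let $R=1+C+\max_t\|q_t\|$. On the cube $\|\xi\|\le R$, each normalized polynomial is bounded by $R^D$ and has Lipschitz constant at most $DR^D$. Moreover, all the powers of $s$ in (7) lie in $[\theta^D,C^D]$. If (7) vanishes, the dominant term therefore satisfies

$$|\hat Q_{ab}(1,q_t)|\le\frac{W(CR/\theta)^D}{\sqrt M}+\frac{DCR^D}{M}. \tag{8}$$

If $Q$ is homogeneous and nonzero, then $Q(1,\cdot)$ is nonzero. By genericity and compactness, there is $\kappa>0$ such that

$$\max_{t\in I}|Q(1,q_t)|\ge\kappa$$

for every set $I$ of $K$ indices and every homogeneous $Q$ of degree at most $D$ with $\|Q\|_1=1$.

Choose $M_0$ so that the right side of (8) is below $\kappa$ for $M\ge M_0$. Each pair $(a,b)$ then satisfies (8) for fewer than $K$ indices. Including the discarded indices, at most $WK+W^2=H$ sets contain a zero. □

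Now draw $(\tau,z)$ uniformly at random and run the first stage on the resulting problem. Let $F$ be the event that it stops after reading at most $n$ informative scenarios.

**Lemma 9.** $\displaystyle\limsup_{M\to\infty}\Pr\{F\text{ occurs and the first stage does not fail}\}\le H/L$. $\ast$

**Proof.** We generate the run from $(\tau,z)$ and three further independent objects:

- a Bernoulli sequence $J$ marking the informative positions;
- the variables $(u^{(j)},\lambda^{(j)})$, $j\ge1$, used for the $j$-th informative scenario;
- the random seed of the rule.

Let $U$ be the $n\times n$ matrix with rows $u^{(1)},\dots,u^{(n)}$. It is almost surely invertible. Put

$$\Lambda_t=(\lambda_t^{(1)},\dots,\lambda_t^{(n)})^T,\qquad q_t=-U^{-1}\Lambda_t .$$

Given $U$, the $q_t$ are independent and have densities, so they are almost surely generic. The first $n$ values of $y$ form the vector $Uv$, where

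$$v=z-M^{-D\tau}q_\tau. \tag{9}$$

Condition on $\Omega=(J,U,\Lambda_1,\dots,\Lambda_{L+1},\text{seed})$, whose law does not depend on $M$. Whether $F$ occurs, and which polynomial is chosen if it does, depend on $(\tau,z)$ only through $v$. Let $P_v$ be that polynomial, written in the linear coordinates $(x_0,x_1,\zeta-x_0v)$. Put $P_v=1$ if $F$ does not occur. In either case, $P_v$ is nonzero and has degree at most $D$.

For a point as in Lemma 7, (9) gives

$$\zeta-x_0v=(\zeta-x_0z)+sM^\tau q_\tau .$$

In the new coordinates, every acceptable point therefore belongs to $S_\tau$. The sets $S_t$ do not depend on $v$.

Let $\eta=\max_{t\le L}\|q_t\|/M$. For each value of $\tau$, the vector $v$ is uniform on a unit cube contained in $[-\eta,1+\eta]^n$. By Lemma 8, for all large $M$ the conditional probability of the event in the statement is at most

$$\frac1L\int_{[-\eta,1+\eta]^n}\ \sum_{t=1}^L\mathbb 1\{P_v\text{ has a zero in }S_t\}\,\mathrm dv\ \le\ (1+2\eta)^n\frac HL .$$

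For almost every $\Omega$, the right side tends to $H/L$. Conditional probabilities are bounded by 1, so the reverse Fatou lemma gives the claim. □

We can now prove (a). For fixed $N_1$ we have $\Pr\{F\}=B_\mu^{N_1,d-1}$. The supremum of the failure probability over problems is at least its average over $(\tau,z)$, for every $M$. By Lemma 9, it is therefore at least

$$B_\mu^{N_1,d-1}-H/L.$$

Letting $L\to\infty$ and then $\mu\downarrow\epsilon$ proves (3).

For (b), assume that $\bar N=\sup\mathbb E[N_1]$ is finite. Lemma 9 gives $\limsup_M\Pr\{F\}\le\beta+H/L$. The decision to read scenario $i$ is independent of $J_i$, so the expected number of informative scenarios read is $\mu\,\mathbb E[N_1]$. Outside $F$, that number is at least $d-1$. Hence

$$\mu\bar N\ge(d-1)(1-\beta-H/L),$$

and the same two limits complete the proof. □

### 4.2 Proof of Theorem 5

Here most informative scenarios carry an exact linear equation for a hidden vector, but a fraction $1/L$ carries a noisy one. The first stage cannot tell which equations are noisy.

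Put $m=d-1$ and write $x=(x_0,\zeta)$ with $\zeta\in\mathbb R^m$. Let $\chi=1$ in case (a) and $\chi=1/2$ in case (b), and set

$$\mu=\frac{\epsilon}{\chi(1-1/L)^2}<1 .$$

The problems are indexed by $(\tau,z)\in\{1,\dots,L\}\times[-1,1]^m$. With probability $1-\mu$, the constraint is just a cube. Otherwise, draw $k\in\{1,\dots,L\}$, $u\in[-1,1]^m$ and $e\in[0,1]$ uniformly and independently. The informative scenario is $\delta=(k,u,y)$, where

$$y=u^Tz+\sigma_\tau e\,\mathbb 1\{k=\tau\}.$$

With $r(x)=u^T\zeta-yx_0$, the remaining data are as follows.

- Case (a): $\sigma_\tau=M^{-\tau}$, the cube is $\|x\|\le M^{2L}$, and an informative scenario adds the four inequalities $|r(x)|\le\min\{M^k,\ M^{-k}x_0+1\}$.
- Case (b): $\sigma_\tau=1/M$, the cube is $\|x\|\le M^2$, and an informative scenario adds the inequality $r(x)\le1$.

Since $|r(x)|\le(2d-1)\|x\|$, all constraints hold on the cube $\|x\|\le1/(2d)$. This gives the stated aspect ratios.

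**Lemma 10.** Every acceptable point has $x_0>0$ and $\|\zeta/x_0-z\|\le2L\sigma_\tau/(\theta M)$. $\ast$

**Proof.** Substitution shows that $M^{2\tau}(1,z)$ is robustly feasible in case (a), and that $M^2(1,z)$ is robustly feasible in case (b). An acceptable point thus has $x_0\ge\theta M^{2\tau}$ or $x_0\ge\theta M^2$, respectively.

Put $w=\zeta/x_0-z$ and $\psi=2\sigma_\tau/(\theta M)$. We may assume $w\ne0$. For a scenario with $k\ne\tau$ we have $r(x)=x_0u^Tw$.

In case (a), such a scenario can be satisfied only if $|u^Tw|\le\psi$. This follows from $M^k/x_0\le\psi$ when $k<\tau$, and from $M^{-k}+1/x_0\le\psi$ when $k>\tau$. In case (b), it can be satisfied only if $u^Tw\le\psi$. By (4) and the symmetry of $u$,

$$\epsilon\ge V(x)\ge\chi\mu\Big(1-\frac1L\Big)\Big(1-\frac{\psi}{\|w\|}\Big).$$

The definition of $\mu$ now gives $\|w\|\le L\psi$. □

Draw $(\tau,z)$ uniformly, and generate $m$ informative scenarios. Let $U$ have rows $u_1,\dots,u_m$, and collect the other variables in vectors $\mathbf k,\mathbf e,\mathbf y$. Then

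$$\mathbf y=Uz+\mathbf s,\qquad s_i=\sigma_\tau e_i\mathbb 1\{k_i=\tau\}.$$

**Lemma 11.** The laws of $(U,\mathbf k,\tau,\mathbf e,Uz+\mathbf s)$ and $(U,\mathbf k,\tau,\mathbf e,Uz)$ are at total variation distance at most $3/(8L)$. $\ast$

**Proof.** The $i$-th column of $U^{-1}$ is $f_i/(u_i^Tf_i)$. Here $f_i$ is orthogonal to the other rows, depends only on them, and has $\|f_i\|=1$. By (4),

$$\Pr\{|u_i^Tf_i|\le1/(4Lm)\}\le1/(4Lm).$$

Thus, outside an event of probability at most $1/(4L)$, all entries of $U^{-1}$ are at most $4Lm$ in absolute value. In that case

$$\|U^{-1}\mathbf s\|_1\le4Lm^3/M\le1/(4L).$$

Condition on $(U,\mathbf k,\tau,\mathbf e)$. The two laws differ by a translation of $z$ by $U^{-1}\mathbf s$. Translating the uniform law on $[-1,1]^m$ by a vector $h$ changes it by at most $\|h\|_1/2$ in total variation. The distance is therefore at most $1/(4L)+1/(8L)$. □

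Suppose, contrary to the theorem, that $N_1\mu\le m$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$, see Kaas and Buhrman (1980). So with probability at least $1/2$, at most $m$ scenarios are informative. Condition on any such pattern of informative positions and on the seed of the rule. The search set is then a function of $(U,\mathbf k,\mathbf y)$.

Enlarge the search set to a hyperplane $\nu^T\zeta=\alpha x_0$. If $\nu=0$, it contains no acceptable point, and we may replace it by any hyperplane through the origin with $\nu\ne0$. Write $\nu=U^Ta$ and scale the equation so that $\|a\|=1$. Then $\|\nu\|_1\le m^2$ and $\nu^Tz=a^T(\mathbf y-\mathbf s)$. By Lemma 10, the hyperplane can contain an acceptable point only if

$$|a^T(\mathbf y-\mathbf s)-\alpha|\le\frac{2Lm^2\sigma_\tau}{\theta M}. \tag{10}$$

Condition (10) is an event determined by $(U,\mathbf k,\tau,\mathbf e,\mathbf y)$. We evaluate it under the second law in Lemma 11, for which $(U,\mathbf k,\mathbf y)$ is independent of $(\tau,\mathbf e)$.

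Let $i$ be the first index with $|a_i|=1$. Then $k_i=\tau$ with probability $1/L$. On that event, (4) applied to $e_i$ bounds the conditional probability of (10) by

$$\frac{4Lm^2}{\theta M}\le\frac18 .$$

So (10) is false with probability at least $7/(8L)$ under the second law. By Lemma 11, it is false with probability at least $1/(2L)$ under the true law.

Removing the conditioning, the average failure probability is at least $1/(4L)>\beta$. This contradiction shows that $N_1>m/\mu$, which is the assertion in both cases. □

### 4.3 Proof of Proposition 6

Let $x^\circ$ be a robustly feasible point with gain $G$. Let $\hat s$ be the largest $s$ for which $\bar x+s(x^\circ-\bar x)$ satisfies all sampled constraints. Then $1\le\hat s<\infty$. The corresponding point has gain at least $G$ and lies on the boundary of a sampled set.

This point solves a scenario program in the single variable $s$, along a line that does not depend on the sample. By (2) in dimension one, its violation exceeds $\epsilon$ with probability at most $(1-\epsilon)^{N_1}$. □

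## 5. AN EXAMPLE

Carè et al. (2011) consider $d=200$, $\epsilon=0.01$ and $\beta=10^{-9}$. They report the classical sample size $N(200)=29631$, against $N_1=4000$ and $N_2=2062$ for FAST. We keep these parameters and ask for a guarantee valid on all problems, with any fixed $\theta>0$ and any fixed degree.

### 5.1 With the sample size of FAST

A Chernoff bound gives

$$1-B_{0.01}^{4000,199}\le e^{-40}(40e/199)^{199}<10^{-69}.$$

By Theorem 4, every first stage with 4000 scenarios has a problem on which its search set contains an acceptable point with probability below $10^{-69}$. This includes first stages that leave 199 of the 200 variables free and aim at one millionth of the robust gain.

### 5.2 The largest possible saving

Write $b_i(N)=\binom Ni\,0.01^i\,0.99^{N-i}$. At $N=29630$ we have $b_{199}/b_{198}=29432/19701<1.5$. Hence

$$B_{0.01}^{29630,199}\ge\frac{B_{0.01}^{29630,200}}{2.5}>\frac{10^{-9}}{2.5}.$$

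For $i\le198$ and $N\ge29000$,

$$\frac{b_i(N-1)}{b_i(N)}=\frac{N-i}{0.99\,N}\ge1.0032 .$$

Since $1.0032^{290}>2.5$, it follows that $B_{0.01}^{29340,199}>10^{-9}$. The first stage therefore needs at least 29341 scenarios. Even with unlimited data for detuning, it saves less than 1% of the classical sample.
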